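# The exact last-iterate rate of the randomly indexed Mann iteration with variable parameters in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{T_i\}$ be a finite or countable family of nonexpansive self-mappings of a closed convex subset of a real Hilbert space, with a common fixed point $q$. Consider the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\xi_n}x_n$, where the indices $\xi_n$ are independent with common law $(p_i)$, and $\{\alpha_n\}$ is a deterministic sequence in $[a,b]$, $0<a<b<1$. We prove that the supremum of $\sum_ip_i\,\mathbb E\|x_n-T_ix_n\|^2$ over all such data with $\|x_1-q\|\le1$ has the exact order
$$(\log n)^{-\gamma},\qquad \gamma=\log_2\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
Thus the standard condition $a\le\alpha_n\le b$, which gives the order $1/n$ for one mapping, gives no polynomial rate for families, however short the interval is. The lower bound also holds in every infinite-dimensional Banach space. One fixed infinite family in $\ell_2$ attains it along a subsequence, up to a factor $(\log\log n)^4$. The upper bound extends, with an additional tail term, to the hybrid iteration in Hilbert spaces.

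**Mathematics Subject Classification:** 47H09; 47J25; 62L20.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space. Let $\{T_i\}$ be a finite or countable family of nonexpansive (that is, 1-Lipschitzian) self-mappings of $K$ whose set $F$ of common fixed points is nonempty. We study iterations that evaluate one member of the family at each step.

The hybrid version of Mann's iteration was introduced by Wang [1] and carried over to Banach spaces by Osilike et al. [2]. In 2012, Deng [3] applied it to infinite families, with the order $1,1,2,1,2,3,\dots$ and the condition
$$0<a\le\alpha_n\le b<1. \tag{1.1}$$
The central assertion of [3] is that $\|x_n-T_ix_n\|\to0$ for every $i$. Estimate (3.17) there covers only the steps at which $T_i$ is applied, and these have unbounded gaps. The difficulty is to control the current iterate with respect to the mappings that are not in use.

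Random selection gives such control in the mean (cf. [4]). Let $\xi_1,\xi_2,\dots$ be independent with $\mathbb P(\xi_n=i)=p_i$, and let $\{\alpha_n\}$ be a deterministic sequence satisfying (1.1). Put
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\xi_n}x_n,\qquad R_n=\sum_ip_i\,\mathbb E\|x_n-T_ix_n\|^2. \tag{1.2}$$
In a Hilbert space $\sum R_n<\infty$, so the least of $R_1,\dots,R_n$ is $O(1/n)$. We ask what can be guaranteed for $R_n$ itself, independently of the family. In the following two cases the rate is known to be polynomial.

**Theorem 1.1.** [5] *Let $T$ be a nonexpansive self-mapping of a bounded convex subset $K$ of a normed space, and let $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ with $\alpha_n\in(0,1)$. Then*
$$\|x_n-Tx_n\|\le \operatorname{diam}K\,\Big(\pi\sum_{j<n}\alpha_j(1-\alpha_j)\Big)^{-1/2},\qquad n\ge2.$$

For constant parameters this is due to Baillon and Bruck [6]. The next result improved a bound of Attia et al. [7]. We state it in the notation (1.2).

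**Theorem 1.2.** [8, 9] *Let $T_i=\mathrm{Id}-2\nabla f_i$, where the $f_i$ are convex functions on $\mathbb R^d$ with 1-Lipschitzian gradients and a common minimizer. If $\alpha_n\equiv\alpha\in(0,1)$, then $R_n=O(1/n)$ up to logarithmic factors. For quadratic $f_i$ these factors are not needed.*

Last-iterate bounds for general nonexpansive mappings with noise are given in [10–12]. There the noise need not vanish at a fixed point, and the steps $1-\alpha_n$ are taken small.

In this article we determine the worst-case order of $R_n$ in Hilbert spaces under (1.1) with $a<b$. It is $(\log n)^{-\gamma}$, where
$$\kappa=\frac{1+\sqrt{b/a}}2,\qquad \theta=1-\frac1\kappa=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \gamma=\log_2\frac1\theta . \tag{1.3}$$
The upper bound is Theorem 3.3. The lower bound is Theorem 3.9, where the dimension and the number of mappings grow with $n$. Theorem 3.10 treats a single infinite family.

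Both bounds reflect one mechanism. Of the expected decrease of $\|x_n-q\|^2$ over about $M$ steps, a fraction $\theta$, and essentially no more, can be concentrated in about $\sqrt M$ steps. This can be repeated about $\log_2\log n$ times.

Our comparison of two runs with different step sizes is in the spirit of Kobayashi [13], and the use of Bernoulli sums goes back to [5, 6]. The examples borrow two devices from signal processing: the interconnection of dissipative systems [14], and pulse compression by Golay pairs [15, 16].

## 2 Preliminaries

Fix $0<a<b<1$. The letters $C,c$ denote positive constants that depend only on $a,b$ and may change from line to line. We write
$$\beta_t=1-\alpha_t,\qquad \beta_*=1-b,\qquad \tau_t=\sum_{r<t}\beta_r,\qquad G_i=\mathrm{Id}-T_i .$$

**Lemma 2.1.** *In a Hilbert space, $2\langle G_ix-G_iy,x-y\rangle\ge\|G_ix-G_iy\|^2$. For $q\in F$, the distance $\|x_t-q\|$ is nonincreasing and $\sum_t\alpha_t\beta_tR_t\le\|x_1-q\|^2$.*

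*Proof.* The first inequality is $\|T_ix-T_iy\|^2\le\|x-y\|^2$ expanded. With $y=q$ it gives $\|x_{t+1}-q\|^2\le\|x_t-q\|^2-\alpha_t\beta_t\|G_{\xi_t}x_t\|^2$. Take expectations and sum. ∎

**Lemma 2.2.** *Let $(\alpha,u)$ and $(\alpha',u')$ be independent, identically distributed, bounded random pairs in $[a,b]\times[0,\infty)$. Then*
$$\mathbb E[\max(\alpha,\alpha')\,uu']\le\kappa\,(\mathbb E\sqrt\alpha\,u)^2 .$$

*Proof.* Put $X=\mathbb E[u(b-\alpha)]/(b-a)$ and $Y=\mathbb E[u(\alpha-a)]/(b-a)$. Since $\max(\alpha,\alpha')=b-\int_a^b1_{\alpha\le s}1_{\alpha'\le s}\,ds$, the Cauchy–Schwarz inequality shows that the left side is
$$b(X+Y)^2-\int_a^b(\mathbb E\,u1_{\alpha\le s})^2ds\le b(X+Y)^2-(b-a)X^2 .$$
The last expression equals $\kappa(\sqrt aX+\sqrt bY)^2-(\kappa-1)(\sqrt aX-\sqrt bY)^2$. By concavity of the square root, $\sqrt aX+\sqrt bY\le\mathbb E\sqrt\alpha\,u$. ∎

For a finite vector $w$, let $w^*\in L^2(0,\infty)$ be equal on $(j-1,j]$ to the $j$-th largest of the numbers $|w_i|$, and to zero beyond the last of them.

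**Lemma 2.3.** [17, Chapter X] *For $w,\bar w\in\mathbb R^N$ we have $\|w^*-\bar w^*\|_{L^2}\le\|w-\bar w\|_2$.*

**Lemma 2.4.** [18] *For all $d$ and $\varepsilon>0$, every infinite-dimensional Banach space has a subspace that is $(1+\varepsilon)$-isomorphic to Euclidean $\mathbb R^d$.*

The following notions are used only for the lower bounds. Fix a finite set $\Xi$, a horizon $\bar n$, parameters $\alpha_t\in\{a,b\}$, and *pairwise distinct* indices $\xi_1,\dots,\xi_{\bar n}\in\Xi$.

A *signal* is a sequence $s=(s_t)_{t\le\bar n}$ in a Euclidean space, with norm given by $\|s\|_\beta^2=\sum_t\beta_t\|s_t\|^2$. A function $S$ on $\mathbb R$ is identified with the signal $S(\tau_t)$. For an interval $I$, the sum of the $\beta_t$ with $\tau_t\in I$ is at most $|I|+1$. It is at least $|I|-1$ if $I\subset[0,\tau_{\bar n}]$.

A *block* is a family of nonexpansive, positively homogeneous mappings
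$$\Phi_i:X\oplus\mathbb R^k\to X\oplus\mathbb R^l,\qquad i\in\Xi,$$
whose $\mathbb R^l$-component does not depend on $i$. Here $X$ is a Euclidean space, possibly $\{0\}$, and the sums are orthogonal. An input signal $s$ produces states $y_t\in X$ and an output signal $o$ by
$$(\hat y_t,o_t)=\Phi_{\xi_t}(y_t,s_t),\qquad y_{t+1}=\alpha_ty_t+\beta_t\hat y_t .$$
Unless stated otherwise, $y_1=0$. Blocks connected in series or in parallel form a block, whose state space is the sum of their state spaces.

**Lemma 2.5.** *Any two runs of a block satisfy $\|o-o'\|_\beta^2\le\|s-s'\|_\beta^2+\|y_1-y_1'\|^2$.*

*Proof.* By convexity and nonexpansiveness,
$$\|y_{t+1}-y'_{t+1}\|^2\le\|y_t-y'_t\|^2+\beta_t\big(\|s_t-s'_t\|^2-\|o_t-o'_t\|^2\big).$$
Sum over $t$. ∎

In particular, *errors add*. If one block sends $S$ to within $\varepsilon$ of $S'$, and another sends $S'$ to within $\varepsilon'$ of $S''$, then their series connection sends $S$ to within $\varepsilon+\varepsilon'$ of $S''$.

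## 3 Main results

We begin with the upper bound, in a Hilbert space. Put $u_t=\sqrt{R_t}$ and $v_t=\sqrt{\alpha_t}\,u_t$.

Let $I$ be a finite interval of positive integers. Let $t_0,t_0'$ be uniform on $I$ and let $U=(U_0,U_1,\dots)$ consist of uniform variables on $[0,1]$, all independent. Define two random clocks by
$$t_{r+1}=t_r+1\{U_r\le\beta_*/\beta_{t_r}\},\qquad t'_{r+1}=t'_r+1\{U_r\le\beta_*/\beta_{t'_r}\}. \tag{3.1}$$
Given $U$, the two clocks are independent and identically distributed.

**Lemma 3.1.** *For every $N\ge1$,*
$$\beta_*\sum_{r<N}\mathbb E\,v_{t_r}^2\le\kappa\,\beta_*\sum_{r<N}\mathbb E\,v_{t_r}v_{t'_r}+\Big(\sum_{t\in I}\beta_tu_t\Big)^2. \tag{3.2}$$

*Proof.* Take the clocks independent of $\{x_t\}$, and take further independent indices $\zeta_r$ with law $(p_i)$. Put
$$X_0=x_{t_0},\qquad X_{r+1}=X_r-(t_{r+1}-t_r)\beta_{t_r}G_{\zeta_r}X_r .$$
Define $X_r'$ in the same way from $t'_r$, with the same $\zeta_r$. By Minkowski's inequality, $\mathbb E\|X_0-X_0'\|^2\le(\sum_I\beta_tu_t)^2$.

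Fix $r$. Write $D=X_r-X'_r$, $g=G_{\zeta_r}X_r$, $\alpha=\alpha_{t_r}$ and $\beta=1-\alpha$, and use primes for the second run. Both clocks advance with probability $\beta_*/\max(\beta,\beta')$. Averaging over $U_r$ alone and applying Lemma 2.1, we obtain
$$\begin{aligned}\mathbb E_{U_r}\|X_{r+1}-X'_{r+1}\|^2&=\|D\|^2-2\beta_*\langle D,g-g'\rangle+\beta_*\big(\beta\|g\|^2+\beta'\|g'\|^2-2\min(\beta,\beta')\langle g,g'\rangle\big)\\&\le\|D\|^2-\beta_*\big(\alpha\|g\|^2+\alpha'\|g'\|^2-2\max(\alpha,\alpha')\langle g,g'\rangle\big).\end{aligned}$$
Given $(U,t_0,t_0')$, the point $X_r$ has the law of $x_{t_r}$. Hence the conditional mean of $\|g\|^2$ is $u_{t_r}^2$, and that of $\langle g,g'\rangle$ is at most $u_{t_r}u_{t'_r}$. Lemma 2.2, applied conditionally on $U$, now gives
$$\mathbb E\|X_{r+1}-X'_{r+1}\|^2\le\mathbb E\|X_r-X_r'\|^2-2\beta_*\mathbb E\,v_{t_r}^2+2\kappa\beta_*\mathbb E\,v_{t_r}v_{t'_r}.$$
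Summing over $r<N$ proves (3.2). ∎

Fix $n$, and put
$$\nu=\lceil4/\beta_*\rceil,\qquad \mathcal E(M)=\sum_{t\ge1,\ |t-n|\le M}\beta_tv_t^2 .$$

**Lemma 3.2.** *Let $\omega\ge1$, and let $M$ be an integer with $\omega^6\le M<n/2$. If $\mathcal E(\nu M)\le Z$ and $\mathcal E(\nu M)-\mathcal E(M)\le\omega^{-7}Z$, then*
$$\mathcal E(\sqrt M)\le(\theta+C\omega^{-1/2})Z .$$

*Proof.* Let $k=\lceil\omega^3\sqrt M\rceil\le M$. The set $\{n-2M,\dots,n-M-1\}$ contains at least $M/(2k)$ disjoint intervals of $k$ integers. One of them, $I$, satisfies $\sum_I\beta_tv_t^2\le2k\omega^{-7}Z/M$. Therefore
$$\Big(\sum_{t\in I}\beta_tu_t\Big)^2\le\frac ka\sum_{t\in I}\beta_tv_t^2\le C\omega^{-1}Z. \tag{3.3}$$
We apply Lemma 3.1 with this $I$ and $N=\nu M$. Note that $|t_r-n|\le\nu M$ for $r\le N$.

We need two facts about the clock. First, $Y_r=\tau_{t_r}-\tau_{t_0}-\beta_*r$ is a martingale with $\mathbb EY_r^2\le r$. Second, given $t_0\le t$, the number $H_t$ of all $r\ge0$ with $t_r=t$ is geometric, with mean $\beta_t/\beta_*$ and second moment at most $2/\beta_*^2$.

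If $t_N\le n+M$, then $Y_N\le3M-\beta_*N\le-M$. This event has probability at most $\nu/M$. Outside it, all visits to times $t\le n+M$ occur before step $N$. So for $|t-n|\le M$ the Cauchy–Schwarz inequality gives $\beta_*\sum_{r<N}\mathbb P(t_r=t)\ge\beta_t-CM^{-1/2}$. It follows that
$$\beta_*\sum_{r<N}\mathbb E\,v_{t_r}^2\ge\mathcal E(M)-CM^{-1/2}Z\ge\mathcal E(\nu M)-C\omega^{-1}Z. \tag{3.4}$$

To estimate the right side of (3.2), define a seminorm on sequences by
$$[f]^2=\beta_*\sum_{r<N}\mathbb E\,f_{t_r}f_{t_r'}=\beta_*\sum_{r<N}\mathbb E\big(\mathbb E[f_{t_r}\mid U]\big)^2 .$$
Let $W=\{t:|t-n|\le\sqrt M\}$. By Jensen's inequality,
$$[v1_{W^c}]^2\le\mathcal E(\nu M)-\mathcal E(\sqrt M). \tag{3.5}$$
Let $\Omega$ be the event that $t_r$ and $t_r'$ both lie in $W$ for some $r<N$. On $\Omega$,
$$\beta_*|t_0-t_0'|\le|\tau_{t_0}-\tau_{t_0'}|\le2\sqrt M+\max_{r\le N}|Y_r|+\max_{r\le N}|Y'_r| .$$
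By the maximal inequality for martingales,
$$\mathbb P(\Omega)\le\mathbb P\big(\beta_*|t_0-t_0'|\le4\omega\sqrt M\big)+2\,\mathbb P\Big(\max_{r\le N}|Y_r|>\omega\sqrt M\Big)\le C\omega^{-2}.$$
Using $2v_tv_{t'}\le v_t^2+v_{t'}^2$ and symmetry, we get
$$[v1_W]^2\le\beta_*\sum_{t\in W}v_t^2\,\mathbb E[H_t1_\Omega]\le C\omega^{-1}Z. \tag{3.6}$$
Substituting (3.3)–(3.6) into (3.2) gives
$$\mathcal E(\nu M)\le\kappa\big(\mathcal E(\nu M)-\mathcal E(\sqrt M)\big)+C\omega^{-1/2}Z .$$
Since $1-1/\kappa=\theta$, the assertion follows. ∎

**Theorem 3.3.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $\{T_i\}$ be a finite or countable family of nonexpansive self-mappings of $K$ with a common fixed point $q$. Let $\{x_n\}$ be defined by (1.2), with independent, identically distributed indices and deterministic $\alpha_n\in[a,b]$, $0<a<b<1$. Then*
$$R_n\le C\,\|x_1-q\|^2(\log n)^{-\gamma},\qquad n\ge2,$$
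*where $C$ depends only on $a$ and $b$.*

*Proof.* Put $l_0=24$ and $l_k=2l_{k-1}+k^{28}$. Then $24\cdot2^k\le l_k\le C2^k$.

Suppose that $k\ge1$ and $\nu^{l_k}<n$, and let $Z=\mathcal E(\nu^{l_k})$. Among the $k^{28}$ integers $j\in[2l_{k-1},l_k)$ there is one with $\mathcal E(\nu^{j+1})-\mathcal E(\nu^j)\le k^{-28}Z$. Lemma 3.2 applies with $\omega=k^4$ and $M=\nu^j\ge k^{24}$. It yields
$$\mathcal E(\nu^{l_{k-1}})\le(\theta+Ck^{-2})\,\mathcal E(\nu^{l_k}).$$

By Lemma 2.1 we may assume that $n>\nu^{l_0}$. Let $J$ be the largest integer with $\nu^{l_J}<n$, so that $2^J\ge c\log n$. The product $\prod_k(1+C\theta^{-1}k^{-2})$ converges. Hence
$$a\beta_*R_n\le\mathcal E(\nu^{l_0})\le C\theta^J\|x_1-q\|^2 .$$
Finally, $\theta^J=(2^J)^{-\gamma}\le C(\log n)^{-\gamma}$. ∎

**Corollary 3.4.** *In Theorem 3.3, let $K$ be the whole space. Let $A:K\to K$ be Lipschitzian, $\mu>0$, $\lambda_n\ge0$ and $\sum\lambda_n<\infty$. For the hybrid iteration*
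$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(T_{\xi_n}x_n-\lambda_{n+1}\mu A(T_{\xi_n}x_n)\big)$$
*we have $R_n=O\big((\log n)^{-\gamma}+(\sum_{j>n/2}\lambda_j)^2\big)$.*

*Proof.* As in [3, (3.3)], $\|x_{n+1}-q\|\le(1+O(\lambda_{n+1}))\|x_n-q\|+O(\lambda_{n+1})$. So the iterates have a deterministic bound, and the hybrid term at step $j$ is $O(\lambda_{j+1})$.

Start the iteration (1.2) from $x_{\lceil n/2\rceil}$, with the same indices and parameters. By nonexpansiveness, at time $n$ it is within $O(\sum_{j>n/2}\lambda_j)$ of $x_n$. Apply Theorem 3.3 to it, conditionally on its starting point, and use that each $G_i$ is 2-Lipschitzian. ∎

We turn to the lower bound. Lemmas 3.5–3.8 are deterministic. They refer to the setting described after Lemma 2.4, and their constants do not depend on $\Xi$ or $\bar n$.

The *delay* of length $d$ is the block with $X=\mathbb R^d$ and
$$\Phi(y,s)=\big((s,y^1,\dots,y^{d-1}),\,y^d\big).$$

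**Lemma 3.5.** *The output $o$ of the delay of length $d$ has the following properties.*

(1) *Let the input be a right-continuous step function $S$ that vanishes on $(-\infty,0)$, with $|S|\le h$ and total variation $V$. Then $\|o-S(\cdot-d)\|_\beta^2\le2hV(\sqrt d+2)$.*

(2) *If the state at time $r$ is $(h,\dots,h)$ and the input vanishes from then on, then*
$$\sum_{t\ge r}\beta_t\,\big|o_t-h1\{\tau_t-\tau_r<d\}\big|^2\le h^2(\sqrt d+2).$$

*Proof.* Consider the input $1_{[z,\infty)}$ with $z\ge0$, and let $r$ be the first time with $\tau_r\ge z$. Let $\eta_t$ be independent Bernoulli variables with means $\beta_t$. By induction, $y_t^j=\mathbb P(\eta_r+\dots+\eta_{t-1}\ge j)$. So $o_t=\mathbb P(t^*\le t)$, where $t^*$ is the first $t$ at which this sum equals $d$.

Optional stopping gives $\mathbb E(\tau_{t^*}-\tau_r)=d$ and $\mathbb E(\tau_{t^*}-\tau_r-d)^2\le d$. Hence
$$\sum_t\beta_t\,|o_t-1\{\tau_t\ge z+d\}|\le\mathbb E|\tau_{t^*}-z-d|+1\le\sqrt d+2 .$$
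Part (1) follows by linearity, since $|o_t|\le h$. For (2), take $z=\tau_r$ and subtract $h$ times the above run from the run whose states and input are constantly $h$. ∎

Put $\sigma_t=1$ if $\alpha_t=a$, and $\sigma_t=-1$ if $\alpha_t=b$. The next block multiplies a pulse by approximately $\sqrt\theta\,\sigma_t$, although its mappings do not depend on time.

**Lemma 3.6.** *For every $\ell\ge1$ there is a block with the following property. Let $\ell^{3/4}\le\Delta\le\ell$ and $z,h\ge0$, and divide $I=[z,z+m\ell)$ into $m$ cells of length $\ell$. Suppose that in each cell $\alpha_t$ is constant over those $t$ for which $\tau_t$ is farther than $\Delta$ from the endpoints of the cell. Then the input $s=h1_I$ produces an output $o$ with*
$$\|o-\sqrt\theta\,\sigma s\|_\beta\le Ch\sqrt{m\Delta}.$$

*Proof.* Let $d=\lceil\sqrt\ell\rceil$. For $\alpha\in\{a,b\}$ put
$$f_\alpha=(1-\alpha)d^{-1/2}\,1_{(0,\,d/(1-\alpha)]}\in L^2(0,\infty).$$
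Then $\langle f_\alpha,f_{\alpha'}\rangle=1-\max(\alpha,\alpha')$. Since $2\kappa-1=\sqrt{b/a}$, the assignment
$$\Big(\frac{f_a}{\sqrt a},\sqrt\kappa\Big)\mapsto\Big(\frac1{\sqrt a},\sqrt{\kappa-1}\Big),\qquad\Big(\frac{f_b}{\sqrt b},\sqrt\kappa\Big)\mapsto\Big(\frac1{\sqrt b},-\sqrt{\kappa-1}\Big) \tag{3.7}$$
preserves inner products. It therefore extends to a linear contraction $\Lambda:L^2\oplus\mathbb R\to\mathbb R^2$.

The state of the block consists of one vector $y(j)\in\mathbb R^d$ for each $j\in\Xi$. The mapping $\Phi_i$ acts as follows.

- It reads the last coordinates $w=(y(j)^d)_{j\in\Xi}$ and computes $(g,o)=\Lambda(w^*,s)$. The output is $o$.
- It replaces each $y(j)$ with $j\ne i$ by $(0,y(j)^1,\dots,y(j)^{d-1})$.
- It replaces $y(i)$ by $g\,d^{-1/2}(1,\dots,1)$.

For two arguments, Lemma 2.3 gives
$$\|\hat y-\hat y'\|^2+|o-o'|^2\le\|y-y'\|^2-\|w-w'\|^2+|g-g'|^2+|o-o'|^2\le\|y-y'\|^2+|s-s'|^2 .$$
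So this is a block.

The indices are distinct. Hence $y(\xi_r)$ vanishes up to time $r$, equals $\beta_rg_rd^{-1/2}(1,\dots,1)$ at time $r+1$, and then evolves as a delay without input. Thus $w_t(\xi_r)=\beta_rg_r\,\varphi(r,t)$, where $\varphi(r,t)=0$ for $t\le r$. Put $\bar\varphi(r,t)=d^{-1/2}1\{t>r,\ \tau_t-\tau_{r+1}<d\}$. Lemmas 2.5 and 3.5(2) give
$$\sum_t\beta_t\varphi(r,t)^2\le1,\qquad\sum_t\beta_t|\varphi(r,t)-\bar\varphi(r,t)|^2\le3d^{-1/2}\le3\Delta/\ell .$$
Define $\bar g_t=s_t/\sqrt{\kappa\alpha_t}$ and $\bar w_t(\xi_r)=\beta_r\bar g_r\bar\varphi(r,t)$, with the other coordinates of $\bar w_t$ equal to zero. Since $\beta_r^2\le(1-a)\beta_r$, we obtain
$$\|w-\bar w\|_\beta\le\sqrt{1-a}\,\|g-\bar g\|_\beta+Ch\sqrt{m\Delta}. \tag{3.8}$$

Call $t$ regular if $\tau_t$ is farther than $\Delta+d+1$ from all endpoints of cells. We compare $\bar w_t^*$ with $\bar g_tf_{\alpha_t}$ in three cases.

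- If $t$ is regular and $\tau_t\notin I$, both vanish.
- If $t$ is regular and $\tau_t\in I$, then $\lceil d/\beta_t\rceil$ coordinates of $\bar w_t$ equal $\beta_t\bar g_td^{-1/2}$ and the others vanish. So $\|\bar w_t^*-\bar g_tf_{\alpha_t}\|^2\le Ch^2/d$.
- If $t$ is not regular, both have norm at most $Ch$. The $\beta_t$ of these times sum to at most $Cm\Delta$.

As $\ell/d\le\Delta$, it follows that
$$\sum_t\beta_t\|\bar w_t^*-\bar g_tf_{\alpha_t}\|^2\le Ch^2m\Delta. \tag{3.9}$$

By (3.7), $\Lambda(\bar g_tf_{\alpha_t},s_t)=(\bar g_t,\sqrt\theta\,\sigma_ts_t)$ for all $t$. Let $e=\|(g-\bar g,\ o-\sqrt\theta\sigma s)\|_\beta$. Since $\Lambda$ is a contraction, Lemma 2.3, (3.8) and (3.9) give
$$e\le\sqrt{1-a}\;e+Ch\sqrt{m\Delta}.$$
Hence $e\le Ch\sqrt{m\Delta}$. ∎

Given an integer $\ell\ge1$, define the Golay pairs by
$$P_0=Q_0=1_{[0,\ell)},\qquad P_{j+1}=P_j+Q_j(\cdot-2^j\ell),\qquad Q_{j+1}=P_j-Q_j(\cdot-2^j\ell).$$
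Both $P_j$ and $Q_j$ take the values $\pm1$ on $[0,2^j\ell)$ and vanish elsewhere.

For $m=2^r$ and $L=m\ell$, put $W_{L,\ell}=P_r+Q_r(\cdot-L)$. We say that the parameters *follow $W_{L,\ell}$ from $z$ with tolerance $\Delta$* if $\sigma_t=W_{L,\ell}(\tau_t-z)$ whenever $\tau_t-z$ lies in $[0,2L)$ and is farther than $\Delta$ from $\ell\mathbb Z$.

**Lemma 3.7.** *For $\ell$, $m=2^r$ and $L=m\ell$ there is a block with the following property. Suppose that $\max(\ell^{3/4},\sqrt L)\le\Delta\le\ell$, and that the parameters follow $W_{L,\ell}$ from $z\ge0$ with tolerance $\Delta$. Then, for $h\ge0$, the input $h1_{[z,z+L)}$ is sent to within $C(r+1)h\sqrt{m\Delta}$ of*
$$h\sqrt{\theta m}\;1_{[z+2L,\,z+2L+\ell)}.$$

*Proof.* We list the components in series, with the ideal signal after each.

1. Apply $s\mapsto(s,s)/\sqrt2$ and delay the second channel by $L$. This gives $(h/\sqrt2)(1_{[z,z+L)},1_{[z+L,z+2L)})$.
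2. Apply the block of Lemma 3.6 to each channel. This gives $h\sqrt{\theta/2}\,\big(P_r(\cdot-z),Q_r(\cdot-z-L)\big)$.
3. Delay the first channel by $L$. This gives $h\sqrt{\theta/2}\,(P_r,Q_r)(\cdot-z-L)$.
4. For $j=r-1,\dots,0$, apply $(s,s')\mapsto(s+s',s-s')/\sqrt2$ and delay the first channel by $2^j\ell$. This turns $(P_{j+1},Q_{j+1})$ into $\sqrt2\,(P_j,Q_j)(\cdot-2^j\ell)$. At the end we have $h\sqrt{\theta m/2}\,(P_0,P_0)(\cdot-z-2L+\ell)$.
5. Apply $(s,s')\mapsto(s+s')/\sqrt2$ and delay by $\ell$. This gives the stated signal.

Step 2 has error at most $Ch\sqrt{m\Delta}$, by Lemma 3.6 and because the times in the tolerance zones have total weight at most $Cm\Delta$.

There are $r+3$ delays, each of length at most $L$. Each acts on an ideal signal with $m'$ cells and constant modulus $h'$, where $h'^2m'\le h^2m$. The variation of that signal is at most $2h'm'$. By Lemma 3.5(1), the squared error of the delay is at most $4h^2m(\sqrt L+2)\le Ch^2m\Delta$.

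The other components are exact, and errors add. ∎

We now connect $J$ such blocks in series. For a large integer $B$, put
$$L_k=2^{\,2^k+B(k+2)}\quad(k\ge0),\qquad\delta_k=2^{-Bk/4},\quad\Delta_k=\delta_kL_{k-1},\quad W_k=W_{L_k,L_{k-1}}\quad(k\ge1).$$
Then
$$L_k/L_{k-1}=2^{\,2^{k-1}+B},\qquad\sqrt{L_k}=\delta_k\Delta_k,\qquad L_{k-1}^{3/4}\le\Delta_k\le L_{k-1}. \tag{3.10}$$
Call the parameters *$J$-admissible* if there are numbers $z_J,\dots,z_0$ such that

- $0\le z_J\le\Delta_{J+1}$ and $z_0+L_0\le\tau_{\bar n}$;
- for $1\le k\le J$, we have $|z_{k-1}-z_k-2L_k|\le\Delta_k$, and the parameters follow $W_k$ from $z_k$ with tolerance $\Delta_k$.

**Lemma 3.8.** *Let $B$ be sufficiently large in terms of $a,b$. For every $J\ge1$ and every finite $\Xi$, there are a Euclidean space $X_J$, a unit vector $x_1\in X_J$, and positively homogeneous nonexpansive mappings $T_i:X_J\to X_J$, $i\in\Xi$, with the following property. For all $J$-admissible parameters and all distinct indices $\xi_1,\dots,\xi_{\bar n}$, there is a time $t\le\bar n$ with $|\tau_t-z_0|\le L_0$ at which the last coordinate of $T_ix_t-x_t$ is independent of $i$ and has modulus at least $\theta^{J/2}/(8L_0^{3/2})$.*

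*Proof.* Put $h_k=(\theta^{J-k}/L_k)^{1/2}$ and $S_k=h_k1_{[z_k,z_k+L_k)}$. Connect in series:

- a delay of length $L_J$, with zero input and initial state $(h_J,\dots,h_J)$;
- the blocks of Lemma 3.7 with $(L,\ell)=(L_k,L_{k-1})$, for $k=J,\dots,1$;
- a delay of length one, whose output is discarded.

The result has no input and no output. So it is a family of nonexpansive self-mappings $T_i$ of the total state space $X_J$. The total state obeys (1.2) and starts at a unit vector.

By Lemma 3.5(2), the output of the first delay is within $C\delta_{J+1}^{1/2}$ of $S_J$. By Lemma 3.7 and (3.10), block $k$ sends $S_k$ to within
$$C(2^k+B)\,\delta_k^{1/2}\,\theta^{(J-k)/2}$$
of $S_{k-1}$. This includes the cost of moving the output pulse by at most $\Delta_k$. So the signal $o$ entering the last delay satisfies
$$\|o-S_0\|_\beta\le C\theta^{J/2}\sum_{k\ge1}(2^k+B)2^{-Bk/8}\theta^{-k/2}.$$
Here $C$ does not depend on $B$. For large $B$ the right side is therefore at most $\theta^{J/2}/8=h_0\sqrt{L_0}/8$.

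Each of the intervals $[z_0-L_0,z_0)$ and $[z_0,z_0+L_0)$ carries weight at least $L_0/2$. Hence there are times $t'<t''$, one in each interval, with $o_{t'}\le h_0/4$ and $o_{t''}\ge3h_0/4$.

Let $y_t$ be the last coordinate of $x_t$. The last coordinate of $T_ix_t-x_t$ is $\rho_t=o_t-y_t$, and $y_{t+1}-y_t=\beta_t\rho_t$. Therefore
$$\frac{h_0}2\le o_{t''}-o_{t'}=\rho_{t''}-\rho_{t'}+\sum_{t'\le t<t''}\beta_t\rho_t\le4L_0\max_{t'\le t\le t''}|\rho_t| .$$
This is the assertion. ∎

From now on $B$ is a fixed large constant depending only on $a,b$.

**Theorem 3.9.** *Let $0<a<b<1$ and $n\ge2$. There are a finite-dimensional Euclidean space $K$, finitely many nonexpansive mappings $T_i:K\to K$ with $T_i0=0$, a point $x_1$ with $\|x_1\|\le1$, and deterministic parameters $\alpha_t\in\{a,b\}$ such that, for uniform $(p_i)$, the iteration (1.2) satisfies*
$$R_n\ge\mathbb E\Big\|x_n-\sum_ip_iT_ix_n\Big\|^2\ge c\,(\log n)^{-\gamma}. \tag{3.11}$$
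*Here $c>0$ depends only on $a,b$. The same holds with $K$ a finite-dimensional subspace of any prescribed infinite-dimensional Banach space.*

*Proof.* Let $J=\max(1,\lceil\log_2\log_2n\rceil)$. Put $\bar z_J=0$ and $\bar z_{k-1}=\bar z_k+2L_k$. Define the parameters recursively by
$$\sigma_t=W_k(\tau_t-\bar z_k)\ \text{ if }\ \bar z_k\le\tau_t<\bar z_{k-1},\qquad\sigma_t=1\ \text{ if }\ \tau_t\ge\bar z_0. \tag{3.12}$$
Choose $\bar n$ with $\tau_{\bar n}\ge\bar z_0+L_0$. The parameters are then $J$-admissible.

Take the mappings of Lemma 3.8 with $|\Xi|=\bar n^2$. With probability at least $1/2$, the first $\bar n$ indices are distinct. There are at most $C$ times $t$ with $|\tau_t-\bar z_0|\le L_0$, and all of them satisfy $t\ge L_J\ge n$. For one of these times,
$$\mathbb E\Big\|x_t-\sum_ip_iT_ix_t\Big\|^2\ge c\,\theta^J\ge c\,(\log n)^{-\gamma}.$$
The same bound holds conditionally on some value of $x_{t-n+1}$, and this value has norm at most 1. Take it as the initial point and shift the parameters. This proves the second inequality in (3.11). The first is Jensen's inequality.

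In a Banach space, use Lemma 2.4 to identify $X_J$ with a subspace up to distortion $1+\varepsilon$. The mappings $T_i/(1+\varepsilon)$ are nonexpansive in the norm of that subspace. As $\varepsilon\to0$, their finitely many trajectories of length $n$ converge in $X_J$ to those above. So (3.11) persists with $c/2$, after normalizing $x_1$. ∎

**Theorem 3.10.** *Let $0<a<b<1$. There are nonexpansive mappings $\{T_i\}_{i=1}^\infty$ of $\ell_2$ with $T_i0=0$, probabilities $p_i>0$, a point $x_1$, and deterministic parameters $\alpha_n\in\{a,b\}$ such that*
$$R_n\ge c\,(\log n)^{-\gamma}(\log\log n)^{-4}\quad\text{for infinitely many }n .$$

*Proof.* Put $\pi_J=1/(J(J+1))$. Divide time into stages $[n_J,n_{J+1})$, with $n_1=1$. In stage $J$, define the parameters by (3.12), with $\tau_t$ replaced by
$$\tau^J_t=\pi_J\sum_{n_J\le r<t}\beta_r .$$
Let $n_{J+1}$ be the first $t$ with $\tau^J_t\ge\bar z_0+3L_0$. Then $n_J\le CJ^2L_{J-1}$, which is at most $\Delta_{J+1}$ for large $J$.

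Take disjoint sets $\Xi_J$ with $2n_{J+1}^2$ elements, and spread the probability $\pi_J$ uniformly over $\Xi_J$. On $\ell_2=\bigoplus_JX_J$, let $T_i$ with $i\in\Xi_J$ act on $X_J$ as in Lemma 3.8, and as the identity on the other summands. Let the $X_J$-component of $x_1$ be $1/J$ times the unit vector of that lemma.

Fix a large $J$. The $X_J$-component moves only at the steps with $\xi_t\in\Xi_J$. Along these steps it performs the iteration of Lemma 3.8, scaled by $1/J$, with the clock
$$\tilde\tau_t=\sum_{r<t}\beta_r1\{\xi_r\in\Xi_J\}.$$
Let $t_k$ be the first time in stage $J$ with $\tau_t^J\ge\bar z_k$, and put $z_k=\tilde\tau_{t_k}$. For $t\ge t_k$, the difference
$$(\tilde\tau_t-z_k)-(\tau^J_t-\tau^J_{t_k})$$
is a martingale with variance at most $\tau^J_t-\tau^J_{t_k}$. Consider it up to time $t_{k-1}$ if $k\ge2$, and up to time $n_{J+1}$ if $k=1$. By the maximal inequality and (3.10), its modulus exceeds $\Delta_k/2$ with probability at most $CL_k/\Delta_k^2=C\delta_k^2$, where $C$ is absolute. For large $B$ these probabilities sum to at most $1/4$.

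Outside these events, $\tilde\tau_t-z_k$ and $\tau^J_t-\bar z_k$ differ by at most $\Delta_k$ on the ranges considered. Also $z_J\le n_J\le\Delta_{J+1}$ and $\tilde\tau_{n_{J+1}}\ge z_0+2L_0$. So the parameters at the steps $t<n_{J+1}$ with $\xi_t\in\Xi_J$ are $J$-admissible. The indices at these steps are distinct, except with probability at most $1/4$.

Thus Lemma 3.8 applies with probability at least $1/2$. The step it provides lies in $[t_1,n_{J+1})$, since $z_0-L_0>z_1$. Consequently
$$\sum_{t_1\le t<n_{J+1}}R_t\ge cJ^{-2}\theta^J .$$
This sum has at most $CJ^2$ terms, so $R_t\ge cJ^{-4}\theta^J$ for one of them. That $t$ satisfies $t\ge L_J\ge2^{2^J}$. Hence $\theta^J\ge(\log_2t)^{-\gamma}$ and $J\le\log_2\log_2t$, and the theorem follows. ∎

**Remark 3.11.** Theorems 3.3 and 3.9 match up to constants depending only on $a,b$. This holds both for $R_n$ and for the mean squared residual of the averaged mapping $\sum p_iT_i$. The exponent depends only on $b/a$. It tends to infinity as $b/a\to1$, and to zero as $b/a\to\infty$. Theorem 3.9 excludes a better uniform rate in every infinite-dimensional uniformly convex space, which is the setting of [3]. Our upper bound uses the inner product, and we do not claim it for those spaces, or for parameters that depend on the sampled indices.

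**Example 3.12.** Let $\alpha_n\in[1/10,9/10]$ and $\|x_1-q\|\le1$ in a Hilbert space. Then $\kappa=2$, $\theta=1/2$ and $\gamma=1$. By Lemma 2.1, every family satisfies $\min_{t\le n}R_t\le100/(9n)$. For a single mapping the residual is nonincreasing, so the last iterate obeys the same bound. For families, the worst value of $R_n$ has order $1/\log n$. The number of steps that guarantees $R_n\le\varepsilon$ is therefore $O(1/\varepsilon)$ for one mapping and $\exp(\Theta(1/\varepsilon))$ for arbitrary countable families.
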